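# The Turning Arcs: a Short Proof of Covariance Reproduction on the $d$-Sphere by a Gaussian Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The turning arcs algorithm simulates isotropic scalar- and vector-valued random fields on the $d$-sphere from Gegenbauer waves with random poles and degrees. Its main theorem states that the prescribed covariance is reproduced exactly. The original proof quotes a duplication equation for Gegenbauer polynomials, which contains all the difficulty. This paper proves the theorem, that equation included, from the generating function of the polynomials. The pole is written as the direction of a standard Gaussian vector, and this vector is shifted. Only the leading coefficient of the polynomial then contributes, and the weight of each wave is read off from a chi-square moment. A constant in the original statement on the circle is also corrected.

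**Keywords:** Turning arcs · Schoenberg sequence · Gegenbauer polynomials · Hecke identity

## 1 Introduction

Data indexed by directions or by positions on the globe are commonly modeled by isotropic random fields on spheres (Marinucci and Peccati, 2011). Such fields can be simulated with spherical harmonics (Lang and Schwab, 2015), or with series of Gegenbauer polynomials evaluated along a uniformly distributed direction (Ma, 2016). The turning arcs algorithm of Alegría et al. (2020), an analogue of the turning bands of Matheron (1973), draws both the direction and the degree at random.

The main result of Alegría et al. (2020), their Propositions 1 and 2, is that a suitably weighted wave has the target covariance. They deduce it from a classical duplication equation, quoted from Ziegel (2014). That equation is the theorem itself for a covariance with a single nonzero Schoenberg coefficient, so a complete proof has to include it. Its usual derivations go through the reproducing kernel of the spherical harmonics (Dai and Xu, 2013), the Funk–Hecke formula (Frye and Efthimiou, 2012; Shimeno and Tani, 2020), or the Poisson integral (Axler et al., 2001).

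We give a direct proof, which is simpler in three respects:

1. It uses one explicit harmonic polynomial. No basis, dimension count, projection or uniqueness theorem for spherical harmonics is needed.
2. It uses only the definition of the Gegenbauer polynomials, and neither their orthogonality nor their norms.
3. It only integrates polynomials against Gaussian densities. There is no singular kernel, boundary limit or maximum principle.

The ingredients are classical. Step 1 of the proof is the multipole expansion of the Newtonian potential. Step 2 is the real form of Hecke's identity, obtained by the usual mean value argument (Stein and Weiss, 1971, Theorem IV.3.4). The passage from Gaussian to spherical averages is also used by Dai and Xu (2013, Theorem 1.8). Our contribution is the shortcut that joins them: the first nonzero Taylor coefficient of Hecke's identity already gives the duplication equation, with its constant. We are not aware of an earlier proof arranged in this way.

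Section 2 fixes the notation, and Section 3 states the results. Section 4 works out two examples, Section 5 compares the proof with earlier ones, and Section 6 concludes. The complete proofs are in Appendices A and B.

## 2 Background

### 2.1 Scalar-Valued Isotropic Random Fields

Let $\mathbb S^d$ be the unit sphere of $\mathbb R^{d+1}$, with geodesic distance $\vartheta(x,y)=\arccos(x^\top y)$. A random field with finite variances is *isotropic* if its mean is constant and its covariance equals $K\{\vartheta(x,y)\}$ for a continuous function $K$, the *isotropic part*.

For $d\ge2$, put $\lambda=(d-1)/2$. The Gegenbauer polynomials $G_n=G_n^\lambda$, $n\in\mathbb N=\{0,1,\dots\}$, are defined by

$$
(1-2rt+t^2)^{-\lambda}=\sum_{n=0}^\infty G_n(r)\,t^n,\qquad |r|\le1,\ |t|<1. \tag{2.1}
$$

Write $(\lambda)_n=\lambda(\lambda+1)\cdots(\lambda+n-1)$, with $(\lambda)_0=1$. For small $t$, the left side of (2.1) is the binomial series $\sum_j(\lambda)_j\,t^j(2r-t)^j/j!$. Hence

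$$
G_n(r)=\frac{2^n(\lambda)_n}{n!}\,r^n+\text{terms of lower degree}. \tag{2.2}
$$

For $d=1$, the convention is $G_n(\cos\vartheta)=\cos(n\vartheta)$.

The target covariance has isotropic part

$$
K(\vartheta)=\sum_{n=0}^\infty b_n\,G_n(\cos\vartheta),\qquad b_n\ge0,\quad \sum_{n=0}^\infty b_nG_n(1)<\infty. \tag{2.3}
$$

Every isotropic covariance is of this form (Schoenberg, 1942). This fact explains the scope of the algorithm and is not used in the proofs.

### 2.2 Vector-Valued Isotropic Random Fields

For a field with $p$ components, the target is (Yaglom, 1987)

$$
\mathbf K(\vartheta)=\sum_{n=0}^\infty \mathbf B_n\,G_n(\cos\vartheta), \tag{2.4}
$$

where the $p\times p$ matrices $\mathbf B_n$ are symmetric and positive semi-definite, and $\sum_n\mathbf B_nG_n(1)$ converges entry by entry.

## 3 Covariance Reproduction by the Turning Arcs

### 3.1 Scalar-Valued Case

Define the weights

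$$
c_n=\begin{cases}
\dfrac{2n+d-1}{d-1}=\dfrac{\lambda+n}{\lambda}, & d\ge2,\\[2mm]
2, & d=1,\ n\ge1,\\
1, & d=1,\ n=0.
\end{cases} \tag{3.1}
$$

**Proposition 1.** *Let $d\ge1$, and let $K$ be as in (2.3). Take independent $\varepsilon$, $\omega$ and $\kappa$, where $\varepsilon$ has mean $0$ and variance $1$, $\omega$ is uniform on $\mathbb S^d$, and $\kappa$ takes values in $\mathbb N$. Assume that $a_n=\mathbb P(\kappa=n)$ is positive whenever $b_n>0$. Then*

$$
Z(x)=\varepsilon\sqrt{\frac{c_\kappa b_\kappa}{a_\kappa}}\;G_\kappa(\omega^\top x),\qquad x\in\mathbb S^d, \tag{3.2}
$$

*is a centered isotropic random field whose covariance has isotropic part $K$.*

### 3.2 Extension to Vector-Valued Random Fields

Choose any real $p\times p$ matrices $\boldsymbol\Gamma_n$ with $\boldsymbol\Gamma_n\boldsymbol\Gamma_n^\top=\mathbf B_n$, and let $\gamma_n^{(1)},\dots,\gamma_n^{(p)}$ be the columns of $\boldsymbol\Gamma_n$.

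**Proposition 2.** *Let $d\ge1$, and let $\mathbf K$ be as in (2.4). Take $\varepsilon$, $\omega$ and $\kappa$ as above, now with $a_n>0$ whenever $\mathbf B_n\ne0$. Let $\iota$ be uniform on $\{1,\dots,p\}$ and independent of $(\varepsilon,\omega,\kappa)$. Then*

$$
\mathbf Z(x)=\varepsilon\sqrt{\frac{p\,c_\kappa}{a_\kappa}}\;\gamma_\kappa^{(\iota)}\,G_\kappa(\omega^\top x),\qquad x\in\mathbb S^d, \tag{3.3}
$$

*is a centered isotropic random field whose covariance has isotropic part $\mathbf K$.*

These are Propositions 1 and 2 of Alegría et al. (2020), under the same hypotheses. The only change is the value of $c_0$ for $d=1$, which Example 1 shows to be necessary.

If $\mathbf Z_1,\mathbf Z_2,\dots$ are independent copies of $\mathbf Z$, then $L^{-1/2}\sum_{\ell=1}^L\mathbf Z_\ell$ has the same covariance for every $L$. By the multivariate central limit theorem, its finite-dimensional distributions converge to those of the target Gaussian field.

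## 4 Examples

### 4.1 Example 1: Constant covariance on $\mathbb S^1$

For $d=1$, the arXiv version of Alegría et al. (2020) uses the weight $2$ for all degrees, including $0$. With $K\equiv1$ and $\kappa\equiv0$, this gives $Z\equiv\sqrt2\,\varepsilon$, whose variance is $2$ instead of $1$.

In general, the computation of Appendix B with that weight gives the covariance $\mathbf K+\mathbf B_0$. The statement as printed therefore holds on the circle exactly when $\mathbf B_0=0$, and in that case its field coincides with (3.3). The exceptional constant for degree zero appears correctly in Ziegel (2014).

### 4.2 Example 2: Wave of degree two on $\mathbb S^2$

This case displays the mechanism of the proof. Here $G_2(r)=\frac32r^2-\frac12$. From $\mathbb E\{(\omega^\top x)^2\}=1/3$ and $\mathbb E\{(\omega^\top x)^2(\omega^\top y)^2\}=\{1+2(x^\top y)^2\}/15$, one finds

$$
\mathbb E\{G_2(\omega^\top y)\}=0,\qquad 
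\mathbb E\{(\omega^\top x)^2\,G_2(\omega^\top y)\}=\frac{2!}{15}\,G_2(x^\top y).
$$

The number $15$ is the fourth moment of the length of a standard Gaussian vector in $\mathbb R^3$. In $\mathbb E\{G_2(\omega^\top x)G_2(\omega^\top y)\}$, only the leading term of the first factor contributes, and the resulting constant is $\frac32\cdot\frac2{15}=\frac15=1/c_2$.

## 5 Comparison with Earlier Proofs

Once the duplication equation (A.1) is known, every proof ends with the same averaging over $\varepsilon$, $\kappa$ and $\iota$. We therefore compare the derivations of (A.1), counting the results on which each one relies.

### 5.1 Reproducing kernels

Dai and Xu (2013) prove the orthogonality of harmonics of different degrees and decompose homogeneous polynomials into harmonic parts (Theorems 1.2 and 1.3). They compare two inner products through a Gaussian integral (Theorem 1.8). They then compute the harmonic projection explicitly (Theorem 1.9 and Lemma 2.1) and identify the resulting hypergeometric sum with $c_nG_n$ (Theorem 2.6).

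This is the argument closest to ours. In Appendix A, one shift supplies both the orthogonality and the constant, and the decomposition, the projection and the hypergeometric sum disappear.

### 5.2 Symmetry and the Funk–Hecke formula

A homogeneous harmonic polynomial of given degree that is invariant under the rotations fixing an axis is unique up to a factor; see Di Lillo (2026, Lemma 3.2) for a recent short proof. Together with our Step 1, this gives (A.1) up to a constant. Finding the constant is a further task, solved by computing the norm of $G_n$ or the dimension of the space of harmonics.

Shimeno and Tani (2020) avoid the reproducing kernel in another way. They derive the Funk–Hecke formula from an extension of Pizzetti's formula, which also contains our moments (A.3), and then invoke the orthogonality relations of the Gegenbauer polynomials. In Appendix A, the leading coefficient (2.2) takes the place of those relations.

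### 5.3 Potential theory

One can also insert the polynomial of Step 1 into Poisson's integral formula and compare coefficients. This is short if the formula is granted. However, applying $1+(t/\lambda)\,\partial_t$ to (2.1) shows that the Poisson kernel is

$$
\frac{1-t^2}{\|\omega-tx\|^{d+1}}=\sum_{k=0}^\infty c_k\,G_k(\omega^\top x)\,t^k .
$$

Poisson's formula for that polynomial is thus the duplication equation in generating-function form. Its standard proof needs the harmonicity and total mass of the kernel, a boundary limit, and the maximum principle. The variant based on Green's representation formula needs Green's identity and a limit around the singularity. Appendix A uses only the mean value property of a harmonic polynomial, which it proves in one line.

## 6 Conclusions

Covariance reproduction by the turning arcs follows from the harmonicity of the Newtonian potential and one Gaussian shift, with a trigonometric identity covering the circle. The proof applies to every dimension, every number of components, and all admissible laws of $\varepsilon$ and $\kappa$. It also explains the weight in the algorithm: for $d\ge2$, $c_n$ is the $n$th moment of a chi-square variable with $d+1$ degrees of freedom, divided by the $n$th derivative of $G_n$.

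## Appendices

### A Proof of the duplication equation

**Lemma.** *Let $d\ge1$, and let $\omega$ be uniform on $\mathbb S^d$. For all $n\in\mathbb N$ and $x,y\in\mathbb S^d$,*

$$
c_n\,\mathbb E\{G_n(\omega^\top x)\,G_n(\omega^\top y)\}=G_n(x^\top y). \tag{A.1}
$$

**Proof for $d\ge2$.** Let $Y$ be a standard Gaussian vector in $\mathbb R^{d+1}$, and write $Y=R\,\omega$ with $R=\|Y\|$. Then $\omega$ is uniform and independent of $R$. Since $R^2$ is chi-square with $d+1$ degrees of freedom,

$$
\mathbb E\{R^{2n}\}=(d+1)(d+3)\cdots(d+2n-1)=2^n(\lambda+1)_n .
$$

*Step 1: the wave extends to a harmonic polynomial.* In $\mathbb R^{d+1}\setminus\{0\}$, one has $\Delta\|u\|^s=s(s+d-1)\|u\|^{s-2}$. Hence

$$
F(u)=\|u-y\|^{1-d}=(1-2u^\top y+\|u\|^2)^{-\lambda}
$$

is harmonic near $0$. Let $h$ be the homogeneous term of degree $n$ in its Taylor expansion at $0$. The Laplacian acts on this expansion term by term, so $\Delta h=0$. For $u\in\mathbb S^d$, expanding $F(tu)$ by (2.1) gives $h(u)=G_n(u^\top y)$.

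*Step 2: shift the Gaussian vector.* For $v\in\mathbb R^{d+1}$, integration by parts against the Gaussian density gives

$$
\frac{\mathrm d}{\mathrm ds}\,\mathbb E\{h(v+sY)\}=\mathbb E\{Y^\top\nabla h(v+sY)\}=s\,\mathbb E\{\Delta h(v+sY)\}=0 .
$$

Thus $\mathbb E\{h(v+Y)\}=h(v)$. Completing the square in the density and taking $v=tx$, we obtain

$$
\mathbb E\{h(Y)\,e^{t\,Y^\top x}\}=e^{t^2/2}\,\mathbb E\{h(tx+Y)\}=e^{t^2/2}\,t^n\,h(x). \tag{A.2}
$$

*Step 3: read off the lowest-order term.* Differentiate (A.2) $k$ times at $t=0$, for $0\le k\le n$. This can be done under the expectation, because any polynomial in $R$ times $e^R$ is integrable. Substituting $Y=R\,\omega$ gives

$$
\mathbb E\{R^{n+k}\}\;\mathbb E\{h(\omega)\,(\omega^\top x)^k\}=
\begin{cases}0,&k<n,\\ n!\,h(x),&k=n.\end{cases} \tag{A.3}
$$

So only the leading term in (2.2) contributes to the following expectation:

$$
\mathbb E\{h(\omega)\,G_n(\omega^\top x)\}
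=\frac{2^n(\lambda)_n}{n!}\cdot\frac{n!\,h(x)}{2^n(\lambda+1)_n}
=\frac{\lambda}{\lambda+n}\,h(x).
$$

Since $h(\omega)=G_n(\omega^\top y)$ and $h(x)=G_n(x^\top y)$, this is (A.1).

**Proof for $d=1$.** The case $n=0$ reads $1=1$. For $n\ge1$, let $\varphi$, $\alpha$ and $\beta$ be the polar angles of $\omega$, $x$ and $y$. Then

$$
2\cos\{n(\varphi-\alpha)\}\cos\{n(\varphi-\beta)\}=\cos\{n(\alpha-\beta)\}+\cos\{n(2\varphi-\alpha-\beta)\},
$$

and the last term has mean zero because $\varphi$ is uniform. ∎

### B Proof of Propositions 1 and 2

Proposition 1 is the case $p=1$, $\boldsymbol\Gamma_n=\sqrt{b_n}$ of Proposition 2, so consider (3.3). Condition on $(\kappa,\iota)$. The probability $a_n/p$ of the value $(n,i)$ cancels the factor $p/a_n$, and $\mathbb E\{\varepsilon^2\}=1$. By (A.1) and the support condition,

$$
\begin{aligned}
\mathbb E\{\mathbf Z(x)\mathbf Z(y)^\top\}
&=\sum_{n:\,a_n>0}\ \sum_{i=1}^p\gamma_n^{(i)}[\gamma_n^{(i)}]^\top\,c_n\,\mathbb E\{G_n(\omega^\top x)G_n(\omega^\top y)\}\\
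&=\sum_{n=0}^\infty\mathbf B_n\,G_n(x^\top y)=\mathbf K\{\vartheta(x,y)\}.
\end{aligned}
$$

To justify this computation, first take $x=y$ and a diagonal entry. All terms are then nonnegative, so Tonelli's theorem applies and gives $\mathbb E\|\mathbf Z(x)\|^2=\operatorname{tr}\mathbf K(0)<\infty$. The Cauchy–Schwarz inequality and Fubini's theorem then cover all entries and all $x,y$.

In particular, $\mathbf Z(x)$ is integrable. Its mean is zero, because $\varepsilon$ is centered and independent of the other factors.

Finally, (A.1) and the Cauchy–Schwarz inequality give $|G_n(r)|\le G_n(1)$ on $[-1,1]$. Each entry of $\mathbf B_n$ is bounded in absolute value by $\operatorname{tr}\mathbf B_n$, so (2.4) converges uniformly. Hence $\mathbf K$ is continuous and $\mathbf Z$ is isotropic. ∎
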